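\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf On Minimal Spreading of Large Files:\\ A Counting Proof of the Service Rate Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng and Soljanin showed that replication (minimal spreading) of a large file does not always maximize the service rate among quasi-symmetric storage allocations. For fixed-size and probabilistic access, with scaled or shifted exponential service, they gave explicit parameter regions where a coded allocation is slower than replication and where it is faster. We derive all eight regions from one two-sided bound, whose proof is a count of accessed subsets and uses no binomial summation. For scaled exponential service we also show that the comparison has a single threshold. If the accessed nodes hold on average at least one file's worth of data, every admissible coded quasi-symmetric allocation is faster than replication. If they hold on average at most a third of that, every one is slower.
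\end{abstract}

\section{INTRODUCTION}
A distributed storage system (DSS) with a given budget for a file can keep a few complete copies of it, or it can spread small coded pieces over many nodes. Small pieces arrive sooner, but a user must reach more nodes to recover the file. This paper is about when the first effect outweighs the second.

Allocations were first compared by their probability of recovery \cite{sardari,leong}. Noori, Soljanin, and Ardakani \cite{noori} compared them by service rate. They found that replication is the best quasi-symmetric allocation when delivery times are exponential and do not depend on the amount of data. Peng and Soljanin \cite[Thms.~1--4]{ps} showed that this fails when delivery times scale with the data. A single example with all nodes accessed is enough to see the failure (cf.\ \cite[Claim~5]{ps}). The substance of their result is therefore its explicit regions, two for each of four models. Peng, Noori, and Soljanin \cite[Table~I]{pns} later restated these as optimality and non-optimality conditions for minimal spreading.

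The regions are obtained in \cite{ps} by eight estimates. Each bounds the conditional service rate, rewrites the binomial coefficients in the resulting sum, bounds a product of ratios, and evaluates what remains by Vandermonde's convolution or the binomial theorem. The rate of replication is computed or bounded separately for each model. The proofs in \cite[Thms.~4 and 5]{pns} take the same route.

We replace these calculations by one bound that holds in all four models and also covers replication itself. It rests on two observations. Up to factors that do not depend on the accessed set, the conditional service rate lies above and below a single integer $X$. That integer in turn lies between two counts of accessed subsets, whose expectations can be read off directly. The integer $X$ comes from the conditional bounds in \cite[(5) and (8)]{ps}, and counting subsets by linearity of expectation is a standard device. Our proof does not use any result of \cite{ps} or \cite{pns}.

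Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:analysis} contains the whole proof of the Peng--Soljanin theorems. Sec.~\ref{sec:optimal} gives sharper conclusions for scaled exponential service.

\section{SYSTEM MODEL}\label{sec:model}
We use the model of \cite{ps}.

\subsection{Storage Model}
The DSS has $N$ nodes. An MDS code expands the $k$ blocks of a file to $mk$ blocks, where $m\ge1$ is an integer. For an integer $\alpha\ge1$ with $\alpha m\le N$, the \emph{$\alpha$ quasi-symmetric allocation} puts $k/\alpha$ coded blocks on each of $\alpha m$ \emph{data nodes}, and any $\alpha$ of these nodes determine the file. The case $\alpha=1$ is replication, or \emph{minimal spreading}.

\subsection{Data Access Models}
A request reaches a random set $\mathcal A$ of nodes. Let $\varphi$ be the number of data nodes in $\mathcal A$, and let $q_\alpha$ be the probability that $\alpha$ prescribed nodes all belong to $\mathcal A$.

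\smallskip\noindent\underline{Fixed-size Access:}
$\mathcal A$ is a uniformly random $r$-subset of the nodes, where $1\le r\le N$. Here $q_\alpha=\prod_{i=0}^{\alpha-1}\frac{r-i}{N-i}$.

\smallskip\noindent\underline{Probabilistic Access:}
Nodes are missed independently with probability $p$, where $0\le p<1$. Here $q_\alpha=(1-p)^\alpha$. (At $p=1$ every service rate is zero.)

\smallskip
We call $\alpha$ \emph{admissible} if $\alpha m\le N$ and, under fixed-size access, $\alpha\le r$. Then $q_\alpha>0$.

\subsection{Service Models}
Each accessed data node delivers its blocks after a constant time $a$ plus an independent exponential time of mean $b$. The two models have parameters $\mu>0$ and $\Delta\ge0$.

\smallskip\noindent\underline{Scaled Exponential Service:} $a=0$ and $b=1/(\alpha\mu)$.

\smallskip\noindent\underline{Shifted Exponential Service:} $a=\Delta/\alpha$ and $b=1/\mu$.

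\smallskip
If $\varphi\ge\alpha$, the download ends with the $\alpha$-th delivery. The successive waits between deliveries have means $b/\varphi$, $b/(\varphi-1),\dots$, so the mean download time is
\begin{equation}\label{eq:T}
T_\alpha(\varphi)=a+b\sum_{j=0}^{\alpha-1}\frac1{\varphi-j}.
\end{equation}

\noindent\underline{DSS Service Rate:}
Put $R(\varphi)=1/T_\alpha(\varphi)$ if $\varphi\ge\alpha$, and $R(\varphi)=0$ otherwise. The service rate is $\mu_s(\alpha)=\E[R(\varphi)]$.

\subsection{Preview of the Results}
Claim~\ref{cl:main} bounds $\mu_s(\alpha)$ from both sides. Dividing it by its own case $\alpha=1$ gives Theorem~\ref{th:main}, which contains Theorems 1--4 of \cite{ps} together with their regions. Theorem~\ref{th:scaled} locates the transition within a factor of three when service is scaled exponential. Throughout, we write
\[
L=\alpha m-\alpha+1,\qquad B=\binom{\alpha m-1}{\alpha-1},\qquad \delta=\Delta\mu .
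\]

\section{SYSTEM PERFORMANCE ANALYSIS}\label{sec:analysis}

\subsection{Service Rate Bounds for All Four Models}
\begin{claim}\label{cl:main}
Under either access model and either service model, every admissible $\alpha\ge1$ satisfies
\begin{equation}\label{eq:main}
\frac{q_\alpha}{T_\alpha(\alpha m)}\;\le\;\mu_s(\alpha)\;\le\;\binom{\alpha m}{\alpha}\frac{q_\alpha}{T_\alpha(\alpha)} .
\end{equation}
\end{claim}

\begin{proof}
Let $X=\max(\varphi-\alpha+1,0)$. As $\varphi$ runs from $\alpha$ to $\alpha m$, $X$ runs from $1$ to $L$, and
\[
X\,T_\alpha(\varphi)=aX+b\sum_{j=0}^{\alpha-1}\frac{X}{X+j}
\]
is nondecreasing. It therefore lies between its end values $T_\alpha(\alpha)$ and $L\,T_\alpha(\alpha m)$, which gives
\begin{equation}\label{eq:point}
\frac{X}{L\,T_\alpha(\alpha m)}\le R(\varphi)\le\frac{X}{T_\alpha(\alpha)}.
\end{equation}
For $\varphi<\alpha$, all three terms of \eqref{eq:point} are zero.

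Now count the $\alpha$-sets of data nodes that lie in $\mathcal A$. There are $\binom{\varphi}{\alpha}\ge X$ of them. Among the $L$ sets that contain a fixed group of $\alpha-1$ data nodes, exactly $X$ lie in $\mathcal A$ if the group does, and none otherwise. Each $\alpha$-set lies in $\mathcal A$ with probability $q_\alpha$, so
\begin{equation}\label{eq:count}
L\,q_\alpha\le\E[X]\le\binom{\alpha m}{\alpha}q_\alpha .
\end{equation}
Take expectations in \eqref{eq:point} and apply \eqref{eq:count}.
\end{proof}

\subsection{Comparison with Minimal Spreading}
\begin{theorem}\label{th:main}
Let $\alpha\ge2$ be admissible, and put $\rho=q_\alpha/q_1$. Under either access model,
\begin{equation}\label{eq:ratio}
\ell\rho<\frac{\mu_s(\alpha)}{\mu_s(1)}<u\rho ,
\end{equation}
where $\ell$ and $u$ depend on the service model as follows:
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{l|cc}
 & \ell & u\\ \hline
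\text{scaled} & \dfrac Lm & \alpha B\\
\text{shifted} & \dfrac{\alpha L(\delta+1)}{m(\delta L+\alpha^2)} & \dfrac{\alpha B(\delta m+1)}{\delta+\alpha}
\end{array}
\]
Consequently, with $\theta_-=u^{-1/(\alpha-1)}$ and $\theta_+=\ell^{-1/(\alpha-1)}$, the following hold under fixed-size and probabilistic access, respectively.
\begin{enumerate}
\item $\mu_s(\alpha)<\mu_s(1)$ when
\[
r\le1+(N-1)\theta_-\quad\text{or}\quad p\ge1-\theta_- .
\]
\item $\mu_s(\alpha)>\mu_s(1)$ when
\[
r\ge\alpha-1+(N-\alpha+1)\theta_+\quad\text{or}\quad p\le1-\theta_+ .
\]
\end{enumerate}
In each of the four models, there are parameters for which minimal spreading is not optimal.
\end{theorem}

\begin{proof}
Divide \eqref{eq:main} by its case $\alpha=1$. Since $\binom{\alpha m}{\alpha}=mB$,
\begin{equation}\label{eq:exact}
\frac{T_1(1)}{m\,T_\alpha(\alpha m)}\,\rho\le\frac{\mu_s(\alpha)}{\mu_s(1)}\le\frac{mB\,T_1(m)}{T_\alpha(\alpha)}\,\rho .
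\end{equation}
For $\alpha\ge2$, \eqref{eq:T} gives $T_\alpha(\alpha m)<a+b\alpha/L$ and $T_\alpha(\alpha)>a+b$. Substituting the values
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|cccc}
 & T_1(1) & T_1(m) & a+b\alpha/L & a+b\\ \hline
\text{scaled} & \frac1\mu & \frac1{m\mu} & \frac1{L\mu} & \frac1{\alpha\mu}\\
\text{shifted} & \frac{\delta+1}\mu & \frac{\delta m+1}{m\mu} & \frac{\delta L+\alpha^2}{\alpha L\mu} & \frac{\delta+\alpha}{\alpha\mu}
\end{array}
\]
into \eqref{eq:exact} yields \eqref{eq:ratio}.

The number $\rho$ is a product of $\alpha-1$ factors. Under probabilistic access, each equals $1-p$. Under fixed-size access, they are $\frac{r-i}{N-i}$ for $1\le i<\alpha$, and they lie between $\frac{r-\alpha+1}{N-\alpha+1}$ and $\frac{r-1}{N-1}$. In case 1) every factor is at most $\theta_-$, so $u\rho\le1$. In case 2) every factor is at least $\theta_+$, so $\ell\rho\ge1$.

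Finally, region 2) contains $r=N$ and $p=0$ whenever $\ell\ge1$. For scaled service this always holds, since $L\ge m$. For shifted service it is equivalent to $\delta L(\alpha-m)\ge\alpha(\alpha-1)$, which holds if $\alpha>m$ and $\delta$ is large.
\end{proof}

The intervals in 1) and 2) are those found in the proofs of \cite[Thms.~1--4]{ps}, now with the thresholds themselves included. (The fourth of those theorems says ``fixed-size'', but its proof concerns probabilistic access.) Requiring 1) for all admissible $\alpha\ge2$, or 2) for one of them, gives the conditions of \cite[Table~I]{pns}.

As an example, take $(N,m,\alpha)=(30,2,4)$, so that $L=5$ and $B=35$. For scaled service, $\ell=5/2$ and $u=140$. Replication is then faster if $4\le r\le6$ or $p\ge0.81$, and slower if $r\ge23$ or $p\le0.26$. For shifted service with $\delta=10$, we get $\ell=5/3$ and $u=210$. Replication is then faster if $4\le r\le5$ or $p\ge0.84$, and slower if $r\ge26$ or $p\le0.15$.

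\section{OPTIMAL STORAGE ALLOCATION ANALYSIS}\label{sec:optimal}
The example leaves a wide range of $r$ and $p$ undecided. For scaled service, the same inequalities narrow it. Let $q=q_1$, which is $r/N$ or $1-p$. Then $mq$ is the expected amount of accessed data, measured in files. This quantity also governs the transition for the recovery probability \cite[Sec.~II]{leong}. For the service rate, the condition $mq\ge1$ appears in \cite[Thm.~3]{pns}, for fixed-size access and $\alpha=r$.

\begin{theorem}\label{th:scaled}
Assume scaled exponential service and either access model, and let $\alpha\ge2$ be admissible.
\begin{enumerate}
\item If $mq\ge1$, then $\mu_s(\alpha)>\mu_s(1)$.
\item If $mq\le1/3$, then $\mu_s(\alpha)<\mu_s(1)$.
\item With the other parameters fixed, $\mu_s(\alpha)/\mu_s(1)$ is nondecreasing in $r$ and nonincreasing in $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
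For $\alpha=1$ the two sides of \eqref{eq:main} coincide, so $\mu_s(1)=\mu mq$.

1) We have $L\,T_\alpha(\alpha m)<1/\mu$ and $\E[X]>0$. By \eqref{eq:point} and $X\ge\varphi-\alpha+1$,
\begin{align*}
\mu_s(\alpha)>\mu\,\E[X]&\ge\mu(\alpha mq-\alpha+1)\\
&=\mu_s(1)+\mu(\alpha-1)(mq-1).
\end{align*}

2) Let $H_\alpha=\sum_{i=1}^\alpha1/i$. The upper bound in \eqref{eq:exact} equals $\alpha B\rho/H_\alpha$. Since $\rho\le q^{\alpha-1}$ and $B<(\alpha m)^{\alpha-1}/(\alpha-1)!$,
\[
\frac{\mu_s(\alpha)}{\mu_s(1)}<c_\alpha(mq)^{\alpha-1},\qquad c_n=\frac{n^n}{(n-1)!\,H_n}.
\]
Here $c_1=1$ and $c_{n+1}/c_n=(1+1/n)^{n+1}H_n/H_{n+1}$. For $n=1,2,3,4$, this ratio is $\frac83$, $\frac{243}{88}$, $\frac{5632}{2025}$, $\frac{390625}{140288}$, and each of these is below $3$. For $n\ge5$ it is below $(6/5)^6<3$, because $(1+1/n)^{n+1}$ decreases. Hence $c_\alpha\le3^{\alpha-1}$.

3) Put $g(0)=0$ and $g(\varphi)=R(\varphi)/\varphi$ for $\varphi\ge1$. The function $g$ is nondecreasing, because it vanishes for $\varphi<\alpha$ and $\varphi T_\alpha(\varphi)=b\sum_{j=0}^{\alpha-1}\varphi/(\varphi-j)$ is nonincreasing for $\varphi\ge\alpha$. Write $\varphi$ as a sum of indicators, one for each data node. By symmetry, for any data node $v$,
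\[
\frac{\mu_s(\alpha)}{\mu_s(1)}=\frac{\E[\varphi\,g(\varphi)]}{\mu mq}=\frac\alpha\mu\,\E\big[g(\varphi)\mid v\in\mathcal A\big].
\]
(This is the usual size-biasing identity, used in binomial form in \cite[Lemmas~2 and 4]{pns}.) Given $v\in\mathcal A$, the other accessed nodes can be generated in one of two ways. Under fixed-size access, take the first $r-1$ in a random ordering of the remaining nodes. Under probabilistic access, give the remaining nodes independent uniform labels in $[0,1]$ and take those whose label exceeds $p$. The resulting set grows as $r$ increases or $p$ decreases, so $g(\varphi)$ cannot decrease.
\end{proof}

Part 1) enlarges region 2) of Theorem~\ref{th:main} for scaled service. That region requires $q\ge\theta_+=(m/L)^{1/(\alpha-1)}$. We have $\theta_+\ge1/m$ because $L\le m^\alpha$, and $\theta_+>1/2$ because $L<\alpha m\le2^{\alpha-1}m$. The earlier condition thus needs more than half of the nodes to be accessed on average, however large $m$ is, while a fraction $1/m$ is enough. In our example, $r\ge23$ improves to $r\ge15$, and $p\le0.26$ improves to $p\le1/2$.

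The constant $1$ in part 1) cannot be lowered. Fix $m$ and $p$ with $mq<1$, under probabilistic access. Hoeffding's inequality \cite{hoeffding} states that a binomial variable with $n$ trials exceeds its mean by at least $t>0$ with probability at most $e^{-2t^2/n}$. Since $R(\varphi)\le\mu\alpha m$, it gives
\[
\mu_s(\alpha)\le\mu\alpha m\,e^{-2\alpha(1-mq)^2/m}.
\]
This is below $\mu_s(1)$ for large $\alpha$, and such $\alpha$ are admissible when $N$ is large.

Finally, fix $N\ge2m$ and increase $q$, still under scaled service. By Theorem~\ref{th:scaled}, minimal spreading is optimal among quasi-symmetric allocations up to a single threshold and is not optimal beyond it. The threshold lies between $1/(3m)$ and $1/m$. For this service model, that settles the assertions about $\alpha=1$ in \cite[Conjectures~1 and 2]{ps}. We do not address the further assertion there that the maximizing $\alpha$ is monotone in $r$ and $p$.

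\end{document}
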